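# A Short Proof of the Qi–Xiu–Yuan Equivalence Theorem for Single-Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The squared-range least-squares model for locating a single source can be treated as a generalized trust-region subproblem (GTRS), or through the Lagrangian dual of a rank-constrained Euclidean distance matrix problem. Suppose that a dual solution yields an optimal matrix by projection and that the GTRS satisfies two regularity assumptions. Qi, Xiu and Yuan proved that the two formulations then have the same optimal value, and that the GTRS multiplier is $-2$ times one component of the dual solution. We give a short, self-contained proof. It restricts each of the two Lagrangians to a line and compares the resulting quadratic polynomials in one variable, so the projection never has to be computed. Neither regularity assumption is needed: the optimal values always agree, and the identity between the multipliers holds whenever the projected matrix is feasible.

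**Index Terms**—Source localization, Euclidean distance matrix, Lagrange multiplier, generalized trust-region subproblem.

## I. INTRODUCTION

Locating an emitter from noisy distances to known receivers is a basic task in wireless positioning and navigation. It is known as the single-source localization problem (SSLP). Fitting the squared distances by least squares gives a nonconvex quartic problem that can nevertheless be solved globally. This paper concerns the relation between two approaches to it.

The first is due to Beck, Stoica and Li [1]. They add one variable and obtain a generalized trust-region subproblem (GTRS), whose global solutions were characterized by Moré [7]. More recently, Larsson et al. [6] recast localization as an eigenvalue problem, and Ouyang, Kong and Qi [8] treated the "hard case" left aside in [1].

The second is due to Qi, Xiu and Yuan [9]. They take the Euclidean distance matrix (EDM) of all the points as the unknown and dualize its linear constraints. Related matrix models were later studied through facial reduction by Sremac et al. [13], who also use the GTRS, and by Shi and Li [12]. Hou et al. [5] develop this kind of duality for general affine-constrained proximal problems.

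The main theorem of [9], Theorem 4.3 there, links the two approaches. It assumes that a dual solution produces an optimal matrix and that the GTRS satisfies two regularity conditions. It concludes that the optimal values agree and that $\rho=-2\bar u_{m+1}$, where $\rho$ is the GTRS multiplier and $\bar u_{m+1}$ is the multiplier of the last diagonal entry of the matrix. The only earlier proof of this identity that we know is the original one. It combines an explicit formula from [10] for the projection onto a nonconvex cone, a block computation with a Householder matrix, and an analysis of how the GTRS solution changes under a Procrustes transformation. Our contributions are as follows.

(i) We prove the theorem without these three ingredients. As in [9], both multipliers are compared with the sum of the residuals. The new step obtains $\bar u_{m+1}$ from a single derivative along a line contained in the cone.

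(ii) The same proof removes the two regularity conditions. The identity requires only that the matrix produced by the dual vector be feasible, and the equality of the optimal values requires no assumption.

We now fix the model. Let $m,r\ge1$, let $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^r$ be the anchors, and let $r_1,\dots,r_m$ be the measured ranges. The problem is

$$
\min_{\mathbf x\in\mathbb R^r}\ f(\mathbf x):=\sum_{i=1}^m\phi_i(\mathbf x)^2,\qquad \phi_i(\mathbf x):=\|\mathbf x-\mathbf a_i\|^2-r_i^2 . \tag{1}
$$

The minimum is attained because $f$ is continuous and coercive.

Sect. II recalls two classical facts about distances. Sect. III sets up the matrix problem and its dual. The theorem is proved in Sect. IV and illustrated in Sect. V. Sect. VI concludes.

## II. BACKGROUND ON EUCLIDEAN DISTANCE MATRICES

The facts in (b) and (c) are classical, and (b) goes back to Schoenberg [11] and to Young and Householder [14]. We include their proofs.

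**(a) Notation.** Put $n:=m+1$. The space $\mathcal S^n$ of symmetric $n\times n$ matrices carries the trace inner product and the Frobenius norm. Let $e_1,\dots,e_n$ be the coordinate vectors of $\mathbb R^n$, let $e$ be their sum, and let $J:=I-ee^T/n$, so that $Je=0$. We work with the closed cone

$$
\mathcal K:=\{Y\in\mathcal S^n:\ JYJ\succeq0,\ \operatorname{rank}(JYJ)\le r\}, \tag{2}
$$

which is written $\mathcal K^n_+(r)$ in [9].

**(b) Characterization of EDMs.** *A matrix $Y\in\mathcal S^n$ with zero diagonal lies in $\mathcal K$ if and only if there are $\mathbf p_1,\dots,\mathbf p_n\in\mathbb R^r$ with*

$$
Y_{ij}=-\|\mathbf p_i-\mathbf p_j\|^2\quad\text{for all } i,j. \tag{3}
$$

Let $P\in\mathbb R^{n\times r}$ denote the matrix with rows $\mathbf p_i^T$. If (3) holds, then $Y=2PP^T-he^T-eh^T$ with $h_i=\|\mathbf p_i\|^2$, so $JYJ=2(JP)(JP)^T$. Conversely, if $Y\in\mathcal K$, factor $JYJ=2PP^T$ with $P\in\mathbb R^{n\times r}$. Evaluating both quadratic forms at $e_i-e_j$, which $J$ fixes, gives (3).

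**(c) Congruence.** *If $\mathbf p_1,\dots,\mathbf p_m\in\mathbb R^r$ have the same pairwise distances as $\mathbf a_1,\dots,\mathbf a_m$, then some isometry of $\mathbb R^r$ sends each $\mathbf p_i$ to $\mathbf a_i$.*

By polarization, the families $\{\mathbf p_i-\mathbf p_1\}$ and $\{\mathbf a_i-\mathbf a_1\}$ have the same Gram matrix. Hence $\mathbf p_i-\mathbf p_1\mapsto\mathbf a_i-\mathbf a_1$ defines a linear isometry between their spans. Extend it to an orthogonal map $U$ of $\mathbb R^r$ and take $\mathbf p\mapsto\mathbf a_1+U(\mathbf p-\mathbf p_1)$.

## III. THE MATRIX PROBLEM AND ITS DUAL

This section recalls the formulation of [9]. The main theorem uses only Subsects. III-A and III-B.

### A. SSLP as a Matrix Problem

Let $D\in\mathcal S^n$ be given by $D_{ij}:=\|\mathbf a_i-\mathbf a_j\|^2$ and $D_{in}:=r_i^2$ for $i,j\le m$, and $D_{nn}:=0$. Define

$$
\mathcal A(Y):=\big(\operatorname{diag}(Y),\ (Y_{ij})_{1\le i<j\le m}\big),\qquad b:=-\mathcal A(D).
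$$

The matrix problem [9, Eq. (9)] is

$$
v_p:=\min\ \tfrac12\|Y+D\|^2\quad\text{s.t.}\quad\mathcal A(Y)=b,\quad Y\in\mathcal K. \tag{4}
$$

For $\mathbf x\in\mathbb R^r$, let $Y(\mathbf x)$ be the matrix (3) of the points $\mathbf a_1,\dots,\mathbf a_m,\mathbf x$. With $\phi:=(\phi_1,\dots,\phi_m)^T$, we have

$$
Y(\mathbf x)+D=-\begin{bmatrix}0&\phi(\mathbf x)\\ \phi(\mathbf x)^T&0\end{bmatrix}. \tag{5}
$$

**Lemma 3.1:** *The feasible set of (4) is $\{Y(\mathbf x):\mathbf x\in\mathbb R^r\}$, and the objective value of $Y(\mathbf x)$ is $f(\mathbf x)$.*

*Proof:* By II(b), the feasible matrices are the matrices (3) in which $\mathbf p_1,\dots,\mathbf p_m$ have the same pairwise distances as the anchors. Applying the isometry of II(c) to all $n$ points, we may take $\mathbf p_i=\mathbf a_i$ for $i\le m$. The objective value is read off from (5). ∎

### B. The Dual Problem

For $y=(u,v)\in\mathbb R^n\times\mathbb R^{m(m-1)/2}$, the Lagrangian of (4) is

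$$
L(Y,y):=\tfrac12\|Y+D\|^2+\langle b-\mathcal A(Y),\,y\rangle .
$$

Thus $u_i$ is the multiplier of the constraint $Y_{ii}=0$. The dual problem is

$$
v_d:=\sup_y\ \theta(y),\qquad\theta(y):=\min_{Y\in\mathcal K}L(Y,y), \tag{6}
$$

and $v_d\le v_p$ by weak duality. Let $\mathcal A^*$ be the adjoint of $\mathcal A$, and put $X(y):=-D+\mathcal A^*(y)$. The difference $L(Y,y)-\frac12\|Y-X(y)\|^2$ does not depend on $Y$. Therefore the minimizers of $L(\cdot,y)$ over $\mathcal K$ are exactly the projections of $X(y)$ onto $\mathcal K$, that is, its nearest points in $\mathcal K$.

The dual approach succeeds when it finds a pair $(\overline Y,\bar y)$ with the following property.

**(H0)** $\overline Y$ is a projection of $X(\bar y)$ onto $\mathcal K$, and $\mathcal A(\overline Y)=b$.

The next lemma is the usual saddle-point argument; compare [5, Prop. 1].

**Lemma 3.2:** *Under (H0), $\overline Y$ solves (4), $\bar y$ solves (6), and $v_d=v_p$.*

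*Proof:* The feasible matrix $\overline Y$ minimizes $L(\cdot,\bar y)$ over $\mathcal K$, and this function equals the objective of (4) on the feasible set. So $\overline Y$ is optimal, and $\theta(\bar y)=v_p\ge v_d$. ∎

### C. A Sufficient Condition for Zero Duality Gap

Qi, Xiu and Yuan also give an eigenvalue test for (H0). Sect. IV does not depend on it, but we include a direct proof for completeness. The two halves follow the classical arguments of Eckart and Young [3] and of Danskin [2]. See [5, Prop. 2] for a general form of the second half.

**Proposition 3.3** [9, Thm. 3.6]**:** *Let $r<n$, let $\bar y$ solve (6), and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $B:=JX(\bar y)J$. If $\lambda_{r+1}\le0$ or $\lambda_r>\lambda_{r+1}$, then $X(\bar y)$ has a unique projection $\overline Y$ onto $\mathcal K$, and (H0) holds.*

*Proof:* The map $Y\mapsto JYJ$ is an orthogonal projection in $\mathcal S^n$, and (2) constrains only $JYJ$. Hence every projection of $X(\bar y)$ onto $\mathcal K$ has the form $G+X(\bar y)-B$, where $G=PP^T$ and $P$ minimizes $\|PP^T-B\|^2$ over the subspace $\{P\in\mathbb R^{n\times r}:JP=P\}$. The gradient $4(G-B)P$ lies in this subspace, so it vanishes, and $BG=G^2$. Thus every eigenpair of $G$ with positive eigenvalue is an eigenpair of $B$, and $\|G-B\|^2=\|B\|^2-\|G\|^2$. Comparison with the spectral truncation of $B$ shows that the positive eigenvalues of $G$ are exactly the positive numbers among $\lambda_1,\dots,\lambda_r$. By hypothesis each of them exceeds $\lambda_{r+1}$, so it has the same multiplicity, and hence the same eigenspace, for $G$ as for $B$. This determines $G$, and with it $\overline Y$.

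Now put $d:=b-\mathcal A(\overline Y)$. For $t>0$, let $Y_t$ be a projection of $X(\bar y+td)$ onto $\mathcal K$. As $t\downarrow0$, these matrices stay bounded and their cluster points are projections of $X(\bar y)$. Hence $Y_t\to\overline Y$. Since $\bar y$ is optimal and $\theta(\bar y)\le L(Y_t,\bar y)$,

$$
0\ \ge\ \theta(\bar y+td)-\theta(\bar y)\ \ge\ L(Y_t,\bar y+td)-L(Y_t,\bar y)\ =\ t\,\langle b-\mathcal A(Y_t),d\rangle .
$$

Dividing by $t$ and letting $t\downarrow0$ gives $\|d\|^2\le0$. ∎

## IV. EQUIVALENCE OF THE TWO APPROACHES

We first recall the GTRS and write its Lagrangian in convenient coordinates. We then prove the theorem.

### A. The GTRS and Its Lagrangian

Let $\overline A\in\mathbb R^{m\times(r+1)}$ have rows $(-2\mathbf a_i^T,\,1)$, and let $\mathbf c\in\mathbb R^m$ have entries $r_i^2-\|\mathbf a_i\|^2$. Put $C:=\operatorname{Diag}(1,\dots,1,0)$ and $\mathbf g:=(0,\dots,0,-\frac12)^T$. The GTRS of [1] is

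$$
\min_{\mathbf z\in\mathbb R^{r+1}}\ \|\overline A\mathbf z-\mathbf c\|^2\quad\text{s.t.}\quad q(\mathbf z):=\mathbf z^TC\mathbf z+2\mathbf g^T\mathbf z=0. \tag{7}
$$

Its multiplier $\rho$ is defined by the system

$$
(\overline A^T\overline A+\rho C)\,\mathbf z=\overline A^T\mathbf c-\rho\,\mathbf g,\qquad q(\mathbf z)=0,\qquad \overline A^T\overline A+\rho C\succeq0. \tag{8}
$$

By [7, Thm. 3.2], $\mathbf z$ solves (7) if and only if (8) holds for some $\rho$. This guarantees that a multiplier exists, and it plays no other role here. The two regularity conditions imposed in [9] are the following.

**(H1)** $\operatorname{rank}\overline A=r+1$.

**(H2)** $\overline A^T\overline A+\rho C\succ0$ for the multiplier $\rho$ in (8).

Let $\ell(\mathbf z,\rho):=\|\overline A\mathbf z-\mathbf c\|^2+\rho\,q(\mathbf z)$. The first and third conditions in (8) say that the quadratic function $\ell(\cdot,\rho)$ is stationary at $\mathbf z$ and convex. Hence $\mathbf z$ minimizes it over $\mathbb R^{r+1}$.

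Every point of $\mathbb R^{r+1}$ can be written as $\mathbf z(\mathbf x,t):=(\mathbf x,\ \|\mathbf x\|^2+t)$. At this point $q=-t$, and the $i$th entry of $\overline A\mathbf z-\mathbf c$ is $\phi_i(\mathbf x)+t$. So the feasible points of (7) are the points $\mathbf z(\mathbf x,0)$, with objective value $f(\mathbf x)$, and

$$
\ell(\mathbf z(\mathbf x,t),\rho)=\sum_{i=1}^m(\phi_i(\mathbf x)+t)^2-\rho\,t. \tag{9}
$$

### B. The Equivalence Theorem

Theorem 4.3 of [9] assumes (H1) and (H2), that $\bar y$ solves (6), and that a projection $\overline Y$ of $X(\bar y)$ solves (4). The last assumption implies (H0), so that theorem is contained in the following one.

**Theorem 4.1:** *Problems (1), (4) and (7) have the same optimal value. Suppose further that $\overline Y$ and $\bar y=(\bar u,\bar v)$ satisfy (H0). Then $\overline Y=Y(\bar{\mathbf x})$ for a solution $\bar{\mathbf x}$ of (1), and every solution $(\mathbf z^*,\rho)$ of (8) satisfies*

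$$
\rho=2\sum_{i=1}^m\phi_i(\bar{\mathbf x})=-2\bar u_{m+1}. \tag{10}
$$

*In particular, $\rho$ is unique.*

*Proof:* The optimal values agree by Lemma 3.1 and the description of (7) just given. Under (H0), Lemmas 3.1 and 3.2 give $\overline Y=Y(\bar{\mathbf x})$ with $\bar{\mathbf x}$ a minimizer of $f$.

Let $W:=ee_n^T+e_ne^T$. Since $Je=0$, we have $JWJ=0$, so the whole line $\overline Y-tW$, $t\in\mathbb R$, lies in $\mathcal K$. The only nonzero entries of $W$ are $W_{in}=W_{ni}=1$ for $i\le m$ and $W_{nn}=2$. Hence $b-\mathcal A(\overline Y-tW)=(2te_n,\,0)$, and (5) gives

$$
L(\overline Y-tW,\ \bar y)=\sum_{i=1}^m(\phi_i(\bar{\mathbf x})+t)^2+2t^2+2\bar u_{m+1}\,t. \tag{11}
$$

Because $\overline Y$ minimizes $L(\cdot,\bar y)$ over $\mathcal K$, the derivative of (11) vanishes at $t=0$. This is the second equality in (10).

Since $q(\mathbf z^*)=0$, we have $\mathbf z^*=\mathbf z(\mathbf x^*,0)$ for some $\mathbf x^*$. This point minimizes $\ell(\cdot,\rho)$, and

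$$
\ell(\mathbf z(\bar{\mathbf x},0),\rho)=f(\bar{\mathbf x})\le f(\mathbf x^*)=\ell(\mathbf z^*,\rho).
$$

So $\mathbf z(\bar{\mathbf x},0)$ is a minimizer too, and the $t$-derivative of (9) vanishes at $(\bar{\mathbf x},0)$. This is the first equality in (10). ∎

Two remarks place the argument in context.

**(R1)** Both equalities in (10) appear in [9] under the stronger assumptions made there. The second is Lemma 4.2 of that paper. It is derived by inserting an embedding of $\overline Y$ into the projection formula, passing to Householder coordinates, and eliminating an unknown block from the last column. Equation (11) replaces that computation. The fact behind it, that $\mathcal K$ leaves the component $Y-JYJ$ free, is well known and underlies the projection formulas in [4], [10].

Assumptions (H1) and (H2) enter [9] through Proposition 4.1 there, which matches the embedded source with the GTRS solution. We do not need the two points to coincide, because the inequality $f(\bar{\mathbf x})\le f(\mathbf x^*)$ suffices.

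**(R2)** The calculation (11) is valid for arbitrary $\mathbf x$ and $y$. With $\mathbf z=\mathbf z(\mathbf x,t)$, it reads

$$
L(Y(\mathbf x)-tW,\ y)=\ell(\mathbf z,\,-2u_{m+1})+2\,q(\mathbf z)^2 .
$$

On this family of matrices, the Lagrangian of (4) is therefore an augmented Lagrangian of (7). The last diagonal entry of $Y(\mathbf x)-tW$ equals $2q(\mathbf z)$, and all other constraints of (4) hold identically. Thus $\rho$ and $u_{m+1}$ are multipliers of the same constraint. The factor $-2$ records its scaling and the sign convention in $L$.

## V. EXAMPLES

The first example compares (10) with published numerical data. The second shows that (H0) can hold when the regularity conditions fail.

**Example 5.1:** For the five-anchor instance in [9, Example 5.1], taken from [1], the reported position is $\bar{\mathbf x}=(-2.0189,\,2.9585)^T$. The residuals $\phi_i(\bar{\mathbf x})$ are approximately $1.306$, $2.707$, $1.707$, $-3.187$ and $-3.643$. Formula (10) gives $\bar u_6\approx1.11$, and the value reported in [9] is $1.1122$.

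**Example 5.2:** Let $m=r=2$, $\mathbf a_1=(-1,0)^T$, $\mathbf a_2=(1,0)^T$ and $r_1^2=r_2^2=1-\kappa$, where $0\le\kappa<1$. Then $\overline A^T\overline A=\operatorname{Diag}(8,0,2)$, so (H1) fails. Take

$$
\overline Y=Y(0),\qquad\bar u=-\kappa\,(\tfrac12,\tfrac12,2)^T,\qquad\bar v_{12}=-\kappa,\qquad w=(1,1,-2)^T.
$$

The matrix $\mathcal A^*(\bar y)$ has diagonal $\bar u$, the entry $\bar v_{12}/2$ in positions $(1,2)$ and $(2,1)$, and zeros elsewhere. Hence $\overline Y-X(\bar y)=\frac\kappa2ww^T$. Also $Jw=w$ and $w^T\overline Yw=0$. For every $Y\in\mathcal K$ it follows that

$$
\|Y-X(\bar y)\|^2-\|\overline Y-X(\bar y)\|^2=\|Y-\overline Y\|^2+\kappa\,w^TYw\ \ge\ 0.
$$

So (H0) holds, and Theorem 4.1 gives $\rho=4\kappa$. Indeed, $\overline A^T\mathbf c=(0,0,-2\kappa)^T$, and $(\mathbf z,\rho)=(0,4\kappa)$ solves (8). For $\kappa=0$, (H2) fails as well.

## VI. CONCLUSION

The equivalence theorem of Qi, Xiu and Yuan follows by differentiating the two polynomials (9) and (11) at $t=0$. The argument uses neither the rank of $\overline A$ nor the definiteness of $\overline A^T\overline A+\rho C$. As in [9], the identity between the multipliers is conditional on the dual approach producing a feasible matrix. Proposition 3.3 gives a sufficient condition for this, and we do not claim that it happens for all data.
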